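# Lattices of Matrices with Arbitrary Level Statistics near the Band Center

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Brézin and Zee showed that a homogeneous lattice of Gaussian matrices, with $C$ sites and $N$ states per site, has at large $N$ the semicircle density and a smoothed correlation of universal form. We show that, on the scale of the level spacing, such lattices can have arbitrary statistics near the band center. For any $N$, fixed or growing, and any even $C$ tending to infinity however slowly, we construct one sequence of homogeneous lattices in which every point process on the line is the limit of the levels around suitable energies $E\to0$. The matrix elements remain independent centered Gaussians. Their variances depend on $N$ and $C$ and are not translation invariant. We also prove that some processes cannot be reached unless $E\to0$ and $CN|E|\to\infty$.

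&nbsp;

The random Hamiltonians considered here have the block form

$$
H=\begin{pmatrix}H_{11}&\cdots&H_{1C}\\ \vdots&&\vdots\\ H_{C1}&\cdots&H_{CC}\end{pmatrix},\qquad
P(H)\propto\exp\Big(-\frac N2\sum_{\alpha,\beta}\frac{\operatorname{tr}H_{\alpha\beta}H_{\beta\alpha}}{\sigma_{\alpha\beta}}\Big).\tag{1}
$$

Each block is $N$ by $N$, and $H$ is complex hermitean of size $n=CN$. The matrix $\sigma$ is symmetric with nonnegative entries, a zero entry meaning that the block vanishes. The elements of $H$ are thus centered Gaussians of variance $\sigma_{\alpha\beta}/N$, independent up to symmetry. This is the lattice of matrices of Brézin and Zee,$^1$ a version of Wegner's orbital model.$^2$ It is called *homogeneous* if

$$
\sum_\beta\sigma_{\alpha\beta}=1\quad\text{for every }\alpha.\tag{2}
$$

From (2) alone, Brézin and Zee obtained the semicircle law on $[-2,2]$ and the large $N$ correlation

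$$
\operatorname{Cov}\Big(\operatorname{tr}\frac1{z-H},\operatorname{tr}\frac1{w-H}\Big)\simeq-\partial_z\partial_w\operatorname{tr}\log\big(1-\sigma G(z)G(w)\big),\tag{3}
$$

where $G(z)=(z-\sqrt{z^2-4})/2$. (See Ref. 3 for related central limit theorems.) These results allow the lattice to vary with $N$. The sum over site labels in a connected diagram is at most $C$, as one sees by applying (2) along a spanning tree and bounding the other factors of $\sigma$ by 1. Hence each moment of the density has an error $O(N^{-2})$, and each coefficient of (3) in powers of $1/z$ and $1/w$ has an error $O(C/N^2)$, uniformly in $\sigma$.

We ask how much universality condition (2) leaves on the scale of individual levels. The discussion in Ref. 1 is in terms of Wigner and Poisson statistics, with a closing question about those of the Calogero–Sutherland model.

A good deal has since been learned about particular lattices. For fixed homogeneous $\sigma$ with positive entries, the bulk statistics are given by the sine kernel.$^4$ The sine kernel also results from a GUE component whose elements exceed the level spacing by a power of $n$, if the rest of the matrix has a sufficiently regular local density.$^5$ Two weakly coupled sectors give a crossover.$^6$ The sine, Poisson and critical regimes of one-dimensional band matrices are treated in Ref. 7. Closest in spirit to our question, Liu and Zou$^8$ found families of new limits at the spectral edge, governed by the Markov chain of the variances. The Calogero–Sutherland processes $\mathrm{Sine}_\beta$ arise from tridiagonal matrices,$^9$ but with hopping terms that are not centered Gaussians. Each of these works identifies a special family of limits. We shall find that near the band center the set of possible limits contains every point process.

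By the semicircle law, the mean spacing at the band center is $\pi/n$. If $\lambda_j$ are the eigenvalues of $H$, the levels around the energy $E$ are described by

$$
\Xi(E)=\sum_j\delta_{\,n(\lambda_j-E)/\pi}.\tag{4}
$$

A point process on an open interval is a random locally finite configuration, with multiple points allowed. Convergence means convergence in law against continuous test functions of compact support. This makes the laws a separable metrizable space, in which finite mixtures of finite deterministic configurations are dense.$^{10}$ Sequences of lattices are indexed by $k$, and $n_k=C_kN_k$.

**Theorem 1.** *Let $N_k\ge1$ be any integers, let $C_k\to\infty$ be even integers, and let $\epsilon_k\in(0,1]$ tend to zero. For every point process $\Xi$ on $(0,\infty)$ there are homogeneous lattices, with $C_k$ sites and $N_k$ states per site, such that every matrix element has variance at least $\epsilon_k/n_k^2$ and the restriction of $\Xi_k(0)$ to $(0,\infty)$ converges to $\Xi$.*

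**Theorem 2.** *(a) Given $N_k,C_k,\epsilon_k$ as above, there is a single sequence of such lattices with the following property. For every point process $\Xi$ on $\mathbb R$ there are energies $E_k\to0$ with $\Xi_k(E_k)\to\Xi$.*

*(b) Suppose instead that $N_k$, $\epsilon_k$ and energies $E_k\ne0$ with $N_kE_k\to0$ are given. For every point process $\Xi$ on $\mathbb R$ there are even $C_k\to\infty$ and such lattices with $\Xi_k(E_k)\to\Xi$.*

Take $N_k\to\infty$ and let $C_k$ grow slowly. Then the semicircle law and (3) hold in the sense described above, and every site is coupled to every other. Yet the same lattices show a picket fence at one energy, a Poisson process of doubled levels at another, and $\mathrm{Sine}_\beta$, for each $\beta>0$, at others.

The restriction on the energies cannot be dropped.

**Theorem 3.** *Suppose that $n_k\to\infty$ and $\Xi_k(E_k)\to\Xi$ on $\mathbb R$, for lattices of the form (1), homogeneous or not.*

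*(a) If $|E_k|\ge E_*>0$ for infinitely many $k$, the laws of $\Xi$ and of its translate by $x$ are within $3|x|/E_*$ in total variation.*

*(b) If $n_k|E_k|$ does not tend to infinity, the law of $\Xi$ is invariant under reflection about some point.*

The deterministic configuration $\{0,1,3\}$ therefore requires $1/n_k\ll|E_k|\ll1$. For bounded $N_k$, this shows that the condition on the energies in Theorem 2(b) is necessary, apart from finitely many terms.

The construction has three stages. We first ignore homogeneity, take one state per site, and produce an arbitrary law. We next build a homogeneous lattice with exactly one anomalously small singular value, uniformly in $N$. Finally we couple copies of this lattice so that their low modes reproduce the matrix of the first stage.

Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm, and $\mathsf s(T)$ is the configuration on $(0,\infty)$ of nonzero singular values of $T$. It is continuous in $T$ for matrices of fixed size. A Ginibre matrix is a square matrix of independent standard complex Gaussians, normalized by $\mathbb E|g|^2=1$. We shall repeatedly eliminate states of high energy in the following way.

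**Lemma 1.** *Consider a sequence of matrices $T=\begin{pmatrix}A&U\\V&B\end{pmatrix}$ in which $A$ has fixed size and converges to $A_0$, while $B$ is square and invertible, of any size. Suppose that $B^{-1}$, $UB^{-1}$, $B^{-1}V$ and $UB^{-1}V$ tend to zero in norm. Then the singular values of $T$ consist of a group converging to those of $A_0$, and a remainder with $\sum s^{-2}\to0$.*

*Proof.* In the factorization

$$
T=\begin{pmatrix}1&UB^{-1}\\0&1\end{pmatrix}
\begin{pmatrix}A-UB^{-1}V&0\\0&B\end{pmatrix}
\begin{pmatrix}1&0\\B^{-1}V&1\end{pmatrix},
$$

the outer factors tend to the identity. They change all singular values by factors tending uniformly to 1. ∎

In particular, let $A$ and $B$ be fixed matrices of the same shape. Working in singular bases of $B$, we get

$$
\mathsf s(A+RB)\to\mathsf s(PAP')\qquad(R\to\infty),\tag{5}
$$

where $P$ and $P'$ are the orthogonal projections onto $(\operatorname{ran}B)^\perp$ and $\ker B$.

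We now carry out the first stage. A *network* is a rectangular random matrix $A=(a_{ij}g_{ij})$, with deterministic $a_{ij}\ge0$ and independent standard complex Gaussians $g_{ij}$. It is *balanced* if it is square and $\sum_ja_{ij}^2=\sum_ja_{ji}^2$ for each $i$.

**Proposition 1.** *Every point process on $(0,\infty)$ is a limit of processes $\mathsf s(A)$, with $A$ a balanced network.*

The difficulty is that resampling one entry is a perturbation of rank one, whereas a general process requires many levels to appear and disappear together. We shall control them all by the sum of a large number of coin tosses.

*Proof.* Let $\mathcal K$ be the closure of the set of laws of $\mathsf s(A)$, over all networks. Since $\mathcal K$ is closed, we may take limits one after another.

*(i) Fixed levels.* The row $x(g_1,\dots,g_\ell)/\sqrt\ell$ has one singular value, which tends to $x$ as $\ell\to\infty$. By taking direct sums, every finite deterministic configuration belongs to $\mathcal K$.

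*(ii) Coin tosses.* Let $[A\,|\,B]$ be a network, and let $\xi_1,\xi_2,\dots$ be independent fair variables in $\{0,1\}$, independent of it. We claim that the law of $\mathsf s[A\,|\,B\operatorname{diag}(\xi)]$ belongs to $\mathcal K$.

Replace each column $y$ of $B$ by $\ell$ independent copies $y_1,\dots,y_\ell$ followed by $\ell$ zero columns. Beneath these $2\ell$ columns, in new rows that vanish elsewhere, place $RD$. Here $D$ is a $(2\ell-1)$ by $2\ell$ bidiagonal matrix of standard complex Gaussians, chosen independently for each $y$. The result is a network.

Almost surely $D$ is onto, and its kernel is spanned by a unit vector $\phi$. By (5), as $R\to\infty$ the new rows disappear and the $2\ell$ columns collapse to $\sum_{j\le\ell}\phi_jy_j$. Given $\phi$, this column is distributed as $\theta y$, where $\theta^2=\sum_{j\le\ell}|\phi_j|^2$.

As is familiar from random hopping chains,$^{11}$ $\log|\phi_j|$ is a random walk up to an additive constant. Its increments $\log|D_{jj}/D_{j,j+1}|$ are independent and symmetric, with finite positive variance. Let $d$ be its maximum over the first half minus its maximum over the second. By Donsker's theorem, $d/\sqrt\ell$ converges to a symmetric law with no atom at zero. Since

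$$
\Big|\log\frac{\theta^2}{1-\theta^2}-2d\Big|\le\log\ell,
$$

$\theta$ converges in law to a fair variable in $\{0,1\}$. This proves the claim.

*(iii) Deleting a random number of rows.* Let $A$ be a network with $m$ rows, and let $Z$ be an independent $\mathrm{Binomial}(m,\frac12)$ variable. We claim that deleting the first $Z$ rows of $A$ gives a law in $\mathcal K$.

Apply (ii) with $B=R\operatorname{diag}(\delta,\delta^2,\dots,\delta^m)G$, where $G$ is Ginibre, and put $Z=\sum_{j\le m}\xi_j$. Let $\mathcal V$ be the span of the $Z$ selected columns of $G$. As $R\to\infty$ we obtain $\mathsf s(P_\delta A)$, where $P_\delta$ projects onto the orthogonal complement of $\operatorname{diag}(\delta^i)\mathcal V$.

Almost surely $\mathcal V$ is the graph of a linear map $F$ from the first $Z$ coordinates to the others. The diagonal matrix multiplies $F_{ij}$ by $\delta^{i-j}$, with $i>Z\ge j$. So as $\delta\to0$, $P_\delta$ tends to the projection onto the last $m-Z$ coordinates, as required.

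*(iv) Mixtures.* Let $A_1,\dots,A_r$ be independent networks, and let $p_1,\dots,p_r$ be positive probabilities. Form the direct sum of the $A_i$. For each of its columns add a *guard row*, whose only nonzero entry is an independent $Rg$ in that column. Add zero rows until there are $m$ rows in all.

The largest atom of $Z$ tends to zero as $m\to\infty$. We can therefore divide $\{1,\dots,m\}$ into consecutive intervals $I_1,\dots,I_r$ with $\mathbb P(Z\in I_i)\to p_i$, and their lengths tend to infinity. Fill $I_i$ in the order

$$
\text{guards of }A_i,\qquad\text{zero rows},\qquad\text{rows of }A_i.
$$

Now delete the first $Z$ rows, using (iii). With probability $p_i+o(1)$, the cut falls among the zero rows of $I_i$. In that case all rows of $A_1,\dots,A_{i-1}$ are gone, and $A_i$ is intact but has lost its guards. The networks $A_{i+1},\dots,A_r$ keep their guards, which by (5) remove all their columns as $R\to\infty$. Only $\mathsf s(A_i)$ remains.

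Letting $m\to\infty$, the mixture of the laws of $\mathsf s(A_i)$ with weights $p_i$ belongs to $\mathcal K$. Together with (i), this shows that $\mathcal K$ contains every law.

*(v) Balance.* Make $A$ square by adding zero rows or columns. Adjoin an index $0$ with

$$
a_{i0}^2=\sum_{j\ne0}a_{ji}^2,\qquad a_{0i}^2=\sum_{j\ne0}a_{ij}^2,\qquad a_{00}=R.
$$

The new network is balanced, and by (5) it gives back $\mathsf s(A)$ as $R\to\infty$. ∎

We turn to the second stage. The perturbations that occur there have small matrix elements but, at large $N$, a large operator norm. We therefore need an estimate that does not involve the dimension.

**Lemma 2.** *Let $W$ be a square matrix of independent centered complex Gaussians with variances at most 1. Let $A,B,Q$ be deterministic, with $\|Q\|\le\frac14$, and let $t>0$. With probability at least $1-5\|Q\|^2-64t^{-2}$, the matrix $1+QW$ is invertible and*

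$$
\|AW(1+QW)^{-1}B\|\le t\,\|A\|\,\|B\|.\tag{6}
$$

*Proof.* By the Cauchy–Binet formula,

$$
\Delta(Q):=\det(1+QW)=\sum_{|I|=|J|}\det Q_{IJ}\,\det W_{JI}.
$$

Distinct minors of $W$ are orthogonal in $L^2$, and a minor of order $j$ has second moment at most $j!$. Also $j!\sum_{|I|=|J|=j}|\det Q_{IJ}|^2\le\|Q\|^{2j}$, because the sum is the $j$th elementary symmetric function of the squared singular values. Hence, whenever $\|Q\|<1$,

$$
\mathbb E|\Delta(Q)-1|^2\le\frac{\|Q\|^2}{1-\|Q\|^2}.\tag{7}
$$

For our $Q$ this gives $\mathbb P(|\Delta(Q)|<\frac12)\le5\|Q\|^2$. Moreover $\Delta(Q)\ne0$ almost surely, and for unit vectors $u,v$,

$$
\Delta(Q)\,u^*W(1+QW)^{-1}v=4\big(\Delta(Q+\tfrac14vu^*)-\Delta(Q)\big).
$$

By (7) the right side has $L^2$ norm at most $4(3^{-1/2}+15^{-1/2})<4$. Summing over the rows of $A$ and the columns of $B$ gives

$$
\mathbb E\big[|\Delta(Q)|^2\,\|AW(1+QW)^{-1}B\|^2\big]\le16\|A\|^2\|B\|^2.
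$$

Markov's inequality completes the proof. ∎

The low mode we need is of the kind bound to a domain wall in a dimerized chain.$^{12}$ Its decay rate is computed by Newman's method for products of Gaussian matrices, which Shapiro has applied to chiral band matrices.$^{13}$ What has to be arranged here is a domain wall that respects (2), with estimates uniform in $N$.

**Proposition 2.** *For all $N,L\ge1$ there is a doubly stochastic matrix $\tau$ of size $q=83L+2$ with the following property. Let $T$ have blocks $T_{uv}=\sqrt{N\tau_{uv}}\,G_{uv}$, where the $G_{uv}$ are independent $N$ by $N$ Ginibre matrices. Its singular values $s_1\le s_2\le\cdots$ satisfy*

$$
s_1\le e^{-0.8L},\qquad\sum_{j\ge2}s_j^{-2}\le e^{1.2L}\tag{8}
$$

*with probability tending to 1 as $L\to\infty$, uniformly in $N$.*

*Proof.* Let $\Gamma_j$ denote a Gamma variable of shape $j$, and put $\psi(j)=\mathbb E\log\Gamma_j$. Thus $\psi(1)=-\gamma$ and $\psi(2)=1-\gamma$, where $\gamma=0.577\ldots$ is Euler's constant. Define $b$ by

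$$
\frac b{1-b}=e^{-\psi(N)}.
$$

Since $e^{\psi(N)}\ge\max(N-1,\frac12)$, we have $Nb\le1$ and $1-b\ge\frac13$.

Consider the following directed graph. From a vertex $v_-$ issue two parallel branches of $20L$ vertices each. They merge into a *trunk* of $3L$ vertices. The trunk splits into two more branches of $20L$ vertices each, which merge at a vertex $v_+$. A closing edge leads from $v_+$ to $v_-$.

Put $\tau_{uv}=b$ on the edges within the trunk and on the closing edge, and $\tau_{uv}=b/2$ on all other edges. The remaining off-diagonal entries are zero. At each vertex the inflow equals the outflow, and we let $\tau_{vv}$ be one minus this flow. Then $\tau$ is doubly stochastic. The entries of the off-diagonal blocks of $T$ have variance at most 1.

Let $T_0$ be $T$ with the block of the closing edge removed. It is block triangular, and $(T_0^{-1})_{uv}$ is the sum of $(-1)^jM_w$ over the directed paths $w=(v_0,\dots,v_j)$ from $u$ to $v$ in the opened graph, where

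$$
M_w=T_{v_0v_0}^{-1}T_{v_0v_1}T_{v_1v_1}^{-1}\cdots T_{v_{j-1}v_j}T_{v_jv_j}^{-1}.
$$

There are at most four paths between two given vertices.

*(i) The size of one path.* A Ginibre matrix multiplies the squared length of a fixed vector by $\Gamma_N$, and the squared area of a fixed pair by $\Gamma_N\Gamma_{N-1}$. For its inverse the factors are $1/\Gamma_1$ and $1/(\Gamma_1\Gamma_2)$. Indeed, the inverse of the leading $r$ by $r$ corner of $(GG^*)^{-1}$ is the Gram matrix of the first $r$ rows of $G$, projected onto the $r$-dimensional orthogonal complement of the other rows. By unitary invariance, successive factors are independent. Thus, with all Gamma variables in each formula independent,

$$
N|M_we_1|^2\overset d=\frac1{\tau_{v_jv_j}\Gamma_1}\prod_{uv\in w}\frac{\tau_{uv}\Gamma_N}{\tau_{uu}\Gamma_1},\tag{9}
$$

and, for $N\ge2$,

$$
N^2|M_we_1\wedge M_we_2|^2\overset d=\frac1{\tau_{v_jv_j}^2\Gamma_1\Gamma_2}\prod_{uv\in w}\frac{\tau_{uv}^2\Gamma_N\Gamma_{N-1}}{\tau_{uu}^2\Gamma_1\Gamma_2}.\tag{10}
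$$

Write the left sides as $\zeta_1\|M_w\|^2$ and $\zeta_2\|\wedge^2M_w\|^2$. The law of $M_w$ is invariant under right multiplication by unitaries. So, given the singular values, $\zeta_r$ is a convex combination of variables distributed as $N^r|\det U_r|^2$, where $U_r$ is an $r$ by $r$ corner of a Haar unitary. We claim that, under this conditioning,

$$
\mathbb E\zeta_1=1,\qquad\mathbb E\zeta_r^{-1/2}\le2\quad(r=1,2).\tag{11}
$$

The first identity is clear. For the second, apply Gram–Schmidt to an $N$ by $r$ Gaussian matrix. Its top minor becomes $\det U_r$ times an independent factor with second moment at most $N^r$. The inverse modulus of that Gaussian minor has mean $\sqrt\pi$ for $r=1$ and $\pi/2$ for $r=2$. Jensen's inequality gives $\mathbb E(N^r|\det U_r|^2)^{-1/2}\le2$, and convexity gives (11).

The mean logarithm of the factor attached to an edge in (9) is

$$
\gamma_{uv}=\log(\tau_{uv}/\tau_{uu})+\psi(N)+\gamma.
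$$

It equals $\gamma$ within the trunk. On every other edge of the opened graph it is at most $\gamma-\log2<-0.11$. Splitting the flow in two thus turns growth into decay.

The expectations $\mathbb E\exp(\frac12|\log\Gamma_j-\psi(j)|)$ are bounded in $j$. This follows from $\mathbb E(\Gamma_j/j)^{\pm1/2}\le\sqrt\pi$ and $|\psi(j)-\log j|\le1$. Fix $\delta>0$. By Chernoff's bound and (11), $\log\|M_w\|^2$ is within $\delta L$ of $\sum_{uv\in w}\gamma_{uv}$, except with probability exponentially small in $L$. There are $O(L^2)$ paths, so simultaneously for all of them

$$
\|M_w\|^2=\exp\Big(\sum_{uv\in w}\gamma_{uv}+o(L)\Big).\tag{12}
$$

Here and below, $o(L)/L\to0$ in probability, uniformly in $N$. The trunk is the only path between its two ends, and therefore

$$
\|T_0^{-1}\|^2\ge e^{3\gamma L+o(L)}.\tag{13}
$$

*(ii) Only one direction grows.* Divide the trunk into three pieces of $L$ vertices, joined by edges $e$ and $e'$. Let $M$ be the matrix of the middle piece. Write $M=M'+M''$, where $M'$ is its best approximation of rank one. If $N=1$ then $M''=0$. Otherwise each trunk factor in (10) has mean logarithm at most $2\gamma-1$, and the argument just given yields $\|\wedge^2M\|^2\le e^{(2\gamma-1)L+o(L)}$. In terms of the singular values $\mu_i$ of $M$,

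$$
2\|\wedge^2M\|^2=\sum_i\mu_i^2\big(\|M\|^2-\mu_i^2\big)\ge\|M\|^2\|M''\|^2.
$$

Since $\|M\|^2=e^{\gamma L+o(L)}$ and $\gamma<1$, we get $\|M''\|^2\le e^{o(L)}$.

A path that does not contain both $e$ and $e'$ has at most $2L$ trunk edges. By (12), these paths contribute to $T_0^{-1}$ a matrix of squared norm at most $e^{2\gamma L+o(L)}$.

The other paths add up to $\pm AT_eMT_{e'}B$. Here $A$ is the block column of $T_0^{-1}$ at the tail of $e$, and $B$ is the block row at the head of $e'$. The five factors are independent, and $\|A\|^2,\|B\|^2\le e^{\gamma L+o(L)}$. Averaging over $T_e$ and $T_{e'}$ only,

$$
\mathbb E\|AT_eM''T_{e'}B\|^2\le\|A\|^2\|M''\|^2\|B\|^2\le e^{2\gamma L+o(L)}.
$$

Consequently

$$
T_0^{-1}=(\text{rank at most one})+S,\qquad\|S\|^2\le e^{2\gamma L+o(L)}.\tag{14}
$$

*(iii) Closing the loop.* Let $W=T_{v_+v_-}$, which is independent of $T_0$. The Woodbury formula gives

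$$
T^{-1}=T_0^{-1}-A_+W(1+QW)^{-1}B_-,
$$

where $A_+$ is the block column of $T_0^{-1}$ at $v_+$, $B_-$ is its block row at $v_-$, and $Q=(T_0^{-1})_{v_-v_+}$.

A path that meets the trunk and either starts at $v_-$ or ends at $v_+$ crosses an entire branch. Since $20\times0.11>3\gamma$, (12) gives $\|A_+\|,\|B_-\|\le e^{o(L)}$. A path from $v_-$ to $v_+$ crosses two branches, so $\|Q\|^2\le e^{-2L+o(L)}$. Lemma 2 with $t=L$ shows that $\|T^{-1}-T_0^{-1}\|\le e^{o(L)}$.

Thus (13) and (14) also hold for $T^{-1}$. By the Eckart–Young theorem, $\sum_{j\ge2}s_j^{-2}\le e^{2\gamma L+o(L)}$, while $\sum_{j\ge1}s_j^{-2}\ge e^{3\gamma L+o(L)}$. As $2\gamma<1.2$ and $3\gamma>1.6$, we obtain (8). ∎

We can now put the first two stages together.

**Proposition 3.** *Theorem 1 holds when $\Xi=\mathsf s(A)$ for a balanced network $A$.*

*Proof.* Let $A$ have size $p$, and put $r_i=\sum_ja_{ij}^2$. We drop the index $k$ and set

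$$
\omega=\pi/C,\qquad L=\lfloor(\log C)/0.7\rfloor,\qquad c_i=1-q\omega^2r_i/N,
$$

with $q$ and $\tau$ as in Proposition 2. Then $c_i\to1$. For large $k$ we have $c_i>0$ and $pq\le C/2$. For the finitely many other $k$, take $\sigma_{\alpha\beta}=1/C$.

Define a matrix $\hat\tau$ of size $C/2$ by

$$
\hat\tau_{(i,u),(j,v)}=c_i\delta_{ij}\tau_{uv}+\omega^2a_{ij}^2/N\qquad(i,j\le p,\ \ u,v\le q)\tag{15}
$$

on its first $pq$ indices, and as the identity on the rest. It is doubly stochastic because $A$ is balanced. Our lattice is

$$
\sigma=(1-\eta)\begin{pmatrix}0&\hat\tau\\ \hat\tau^{\,T}&0\end{pmatrix}+\frac\eta C\,J,\qquad\eta=\epsilon/n,\tag{16}
$$

where all entries of $J$ equal 1. It is homogeneous, and each element of $H$ has variance at least $\epsilon/n^2$. In units of the level spacing,

$$
\frac n\pi H\overset d=X+\mathcal B_{\epsilon/\pi^2},\qquad X=\sqrt{1-\eta}\begin{pmatrix}0&\mathcal T\\ \mathcal T^*&0\end{pmatrix},\tag{17}
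$$

where $\mathcal B_t$ is an independent hermitean Brownian motion whose entries have variance $t$, and

$$
\mathcal T=\Big(\omega^{-1}\bigoplus_{i\le p}\sqrt{c_i}\,T_i+W\Big)\oplus\bigoplus_{l\le C/2-pq}\omega^{-1}Y_l.\tag{18}
$$

The $T_i$ are copies of the matrix in Proposition 2. The $(i,j)$ block of $W$ is $a_{ij}$ times a Ginibre matrix of size $qN$. Each $Y_l$ is $\sqrt N$ times a Ginibre matrix of size $N$. All of these are independent.

*(i) The first summand in (18).* By (8), with probability tending to 1,

$$
\omega^{-1}s_1(T_i)=O(C^{-1/7}),\qquad\omega^2\sum_{j\ge2}s_j(T_i)^{-2}=O(C^{-2/7}).
$$

Condition on the $T_i$ and pass to their singular bases. This leaves the law of $W$ unchanged, since each of its blocks has a single variance. Listing the $p$ low modes first, the summand becomes

$$
\begin{pmatrix}A+o(1)&U\\V&B_0+W'\end{pmatrix},\qquad\|B_0^{-1}\|\to0.
$$

Here $A$ is an exact copy of the given network. The matrices $A,U,V,W'$ have independent entries, with variances at most $a_*^2=1+\max a_{ij}^2$.

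Put $B=B_0+W'$. We have

$$
B^{-1}=B_0^{-1}-B_0^{-1}W'(1+B_0^{-1}W')^{-1}B_0^{-1},
$$

so Lemma 2, applied to $W'/a_*$, gives $\|B^{-1}\|\to0$ in probability. Given $B$, the squared norms of $UB^{-1}$, $B^{-1}V$ and $UB^{-1}V$ have expectations at most $p^2a_*^4\|B^{-1}\|^2$. By Lemma 1, the $p$ smallest singular values approach those of $A$ in probability, and the others satisfy $\sum s^{-2}\to0$ in probability.

*(ii) The other summands.* We have $N|Y_l^{-1}e_1|^2\overset d=1/\Gamma_1$. The bound (11) applies to $Y_l^{-1}$, and shows that $\zeta_1\ge\frac1{16}$ with conditional probability at least $\frac12$. Hence

$$
\mathbb P(\|Y_l^{-1}\|^2>t)\le2\,\mathbb P(1/\Gamma_1>t/16)\le32/t.
$$

So $\mathbb E\|Y_l^{-1}\|^{3/2}$ is bounded uniformly in $N$. By subadditivity of $x^{3/4}$,

$$
\mathbb E\Big(\omega^2\sum_l\|Y_l^{-1}\|^2\Big)^{3/4}=O(C^{-1/2}).
$$

These singular values also satisfy $\sum s^{-2}\to0$ in probability.

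The eigenvalues of $X$ come in opposite pairs. By (i) and (ii), for each fixed $z$ with $y=\operatorname{Im}z>0$,

$$
\operatorname{tr}\frac1{X-z}-\sum_{j\le p}\frac{2z}{s_j(A)^2-z^2}\to0\quad\text{in probability}.\tag{19}
$$

*(iii) The Brownian term.* Put $\mathcal R_t=(X+\mathcal B_t-z)^{-1}$ and $g_t=\operatorname{tr}\mathcal R_t$. Itô's formula gives

$$
dg_t=-\operatorname{tr}(\mathcal R_t^2\,d\mathcal B_t)+g_t\operatorname{tr}\mathcal R_t^2\,dt.
$$

Since $\|\mathcal R_t\|^2=\operatorname{Im}g_t/y$, the drift has modulus at most $|g_t|^2/y$, and the quadratic variation grows at rate at most $|g_t|/y^3$. Until $|g_t-g_0|$ first reaches 1, both are bounded in terms of $|g_0|$ and $y$ alone. By (19), $g_0$ is tight. Doob's inequality therefore gives $g_t-g_0\to0$ in probability at $t=\epsilon/\pi^2$. Thus (19) also holds with $nH/\pi$ in place of $X$.

Let $f$ be continuous with compact support, and let $\delta>0$. We can approximate $f(x)$ within $\delta/(1+x^2)$ by a finite linear combination of the functions $\operatorname{Im}(x-z)^{-1}$. After a Cayley transform, this is the statement that the Poisson kernels span a dense subspace of the continuous functions on the circle. Summed over the levels, the error is at most $\delta\operatorname{Im}\operatorname{tr}(nH/\pi-i)^{-1}$, and this trace is tight. Hence

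$$
\sum_jf(n\lambda_j/\pi)-\sum_{j\le p}\big(f(s_j(A))+f(-s_j(A))\big)\to0
$$

in probability. Taking $f$ supported in $(0,\infty)$ proves the proposition. ∎

*Proof of Theorem 1.* By Proposition 1, choose balanced networks $A^{(j)}$ with $\mathsf s(A^{(j)})\to\Xi$. By Proposition 3 there are $k_1<k_2<\cdots$ such that, for $k\ge k_j$, the lattice built from $A^{(j)}$ gives a law within distance $1/j$ of that of $\mathsf s(A^{(j)})$. Use this lattice for $k_j\le k<k_{j+1}$. ∎

The auxiliary parts of the networks leave many levels that collapse to zero. This is why Theorem 1 is stated on the open half-line, and why the windows in Theorem 2 are displaced from the origin.

*Proof of Theorem 2.* (a) Take independent finite point processes $\Theta_1,\Theta_2,\dots$ whose laws are dense among all laws on $\mathbb R$, each law occurring infinitely often. We may suppose that $\Theta_j$ is supported in $(-R_j,R_j)$, with $R_j\to\infty$. Choose $x_j\to\infty$ so that the intervals $[x_j-R_j,x_j+R_j]$ are disjoint and lie in $(0,\infty)$. Apply Theorem 1 to the union of the translates $\Theta_j+x_j$.

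For fixed $j$, the process $\Xi_k(\pi x_j/n_k)$ converges on $(-R_j,R_j)$ to $\Theta_j$. Given $\Xi$, choose a subsequence along which $\Theta_j\to\Xi$, and let $j=j(k)$ move along it sufficiently slowly. Since $R_j\to\infty$, the energies $E_k=\pi x_{j(k)}/n_k$ tend to zero and satisfy $\Xi_k(E_k)\to\Xi$.

(b) Since $H$ and $-H$ have the same law, negative energies are handled by reflecting the target. So assume $E_k>0$. Fix $x>0$, and let $C_k$ be the positive even integer nearest to $\pi x/(N_kE_k)$. Then $C_k\to\infty$ and $n_kE_k/\pi\to x$. Apply Theorem 1 to the restriction of $\Xi+x$ to $(0,\infty)$. The resulting lattices satisfy $\Xi_k(E_k)\to\Xi$ on $(-x,\infty)$. Now let $x$ increase to infinity sufficiently slowly with $k$. ∎

It remains to establish the obstructions.

*Proof of Theorem 3.* (a) The matrix $H$ has at most $n^2$ nondegenerate independent real Gaussian coordinates. For $\delta>0$, the relative entropy of the law of $(1+\delta)H$ with respect to that of $H$ is therefore at most

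$$
\tfrac12n^2\big((1+\delta)^2-1-2\log(1+\delta)\big)\le n^2\delta^2.
$$

By Pinsker's inequality, the two laws are within $n\delta/\sqrt2$ in total variation. The dilation sends a point $y$ of (4) to $(1+\delta)y+\delta nE/\pi$.

Pass to a subsequence on which $|E_k|\ge E_*$ and $E_k$ has a fixed sign, and take $\delta=\pi|x|/(n_k|E_k|)$. The dilated process converges to a translate of $\Xi$ by $x$ or by $-x$, and these two translates are equally far from $\Xi$ in law. Total variation is lower semicontinuous under convergence in law, so that distance is at most $\pi|x|/(\sqrt2E_*)\le3|x|/E_*$.

(b) Pass to a subsequence with $n_kE_k/\pi\to x$. The symmetry $H\to-H$ sends $y$ to $-y-2n_kE_k/\pi$. The limit is therefore invariant in law under $y\mapsto-y-2x$. ∎

We end with what our argument leaves open. For unbounded $N$, we have not decided whether every process can occur at energies $1/N\lesssim|E|\ll1$. At a fixed nonzero energy, Theorem 3 places no restriction on stationary processes, and we make no claim about which of them occur. Finally, our lattices assign different tasks to different sites, although all sites have the same total variance. One may wonder whether a translation invariant lattice could divide these tasks at random, or whether translation invariance restores some of the universality that (2) fails to provide.

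## REFERENCES

1. E. Brézin and A. Zee, "Lattices of matrices," NSF-ITP-94-75; *Nucl. Phys.* **B441**, 409 (1995).

2. F. J. Wegner, *Phys. Rev.* **B19**, 783 (1979).

3. G. W. Anderson and O. Zeitouni, *Probab. Theory Relat. Fields* **134**, 283 (2006).

4. L. Erdős, H.-T. Yau and J. Yin, *Adv. Math.* **229**, 1435 (2012); P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, *Comm. Pure Appl. Math.* **69**, 1815 (2016).

5. B. Landon, P. Sosoe and H.-T. Yau, *Adv. Math.* **346**, 1137 (2019).

6. T. Guhr and H. A. Weidenmüller, *Ann. Phys.* **199**, 412 (1990).

7. H.-T. Yau and J. Yin, arXiv:2501.01718; J. Fan and G. Zou, arXiv:2609.23389; P. Ghosal and G. Remy, arXiv:2611.15085.

8. D.-Z. Liu and G. Zou, "Edge universality for inhomogeneous random matrices II: Markov chain comparison and critical statistics," arXiv:2604.20215.

9. I. Dumitriu and A. Edelman, *J. Math. Phys.* **43**, 5830 (2002); B. Valkó and B. Virág, *Invent. Math.* **177**, 463 (2009); E. Kritchevski, B. Valkó and B. Virág, *Commun. Math. Phys.* **314**, 775 (2012).

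10. For the topology, see O. Kallenberg, *Random Measures, Theory and Applications* (Springer, 2017), Chapter 4. The density statement holds because finite configurations are dense in the space of configurations, which is Polish.

11. G. Theodorou and M. H. Cohen, *Phys. Rev.* **B13**, 4597 (1976); T. P. Eggarter and R. Riedinger, *Phys. Rev.* **B18**, 569 (1978).

12. W. P. Su, J. R. Schrieffer and A. J. Heeger, *Phys. Rev. Lett.* **42**, 1698 (1979). For disordered chains with many channels, see P. W. Brouwer, C. Mudry, B. D. Simons and A. Altland, *Phys. Rev. Lett.* **81**, 862 (1998).

13. C. M. Newman, *Commun. Math. Phys.* **103**, 121 (1986); P. J. Forrester, *J. Stat. Phys.* **151**, 796 (2013); J. Shapiro, "Chiral random band matrices at zero energy," arXiv:2308.00934.
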